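# Sharp Sampling Guarantees for Reference-Weighted Trajectory Balance via Basin-Wise Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flow-based Boltzmann samplers can be trained with the Reference-Weighted Trajectory Balance (RWTB) loss of Tian et al. Their main theorem bounds the KL error by the square root of the loss when the partition function is known. For a learned partition function, they need a uniformly bounded residual and pay exponentially in its bound. In this paper, we determine the smallest loss compatible with KL error $K$, in every dimension and up to universal constants. It equals
$$\frac{\min\{K,1\}}{M}\left(\sqrt{\frac b\kappa}+\frac b\kappa\right),\qquad b=K+\log(eM).$$
Here $\kappa\ge4$ is a condition number for the individual basins of the sampler, and $M\ge2$ limits how much a basin is overweighted. The partition function may be learned, the residual may be unbounded, and both distributions may be multimodal. We also prove a sharp Hellinger bound that uses only the clipped residual. It gives a finite-sample guarantee that is uniform over a model class and needs no bound or moment condition on the residual.

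## 1 Introduction

Equilibrium averages in molecular simulation are expectations under a Boltzmann distribution
$$\pi(x)=Z_\beta^{-1}e^{-\beta E(x)},\qquad x\in\mathbb R^d,\tag{1}$$
whose normalizer $Z_\beta$ is unknown. Flow-based samplers approximate $\pi$ by a tractable density $\pi_1$ [2]. Tian et al. [1] train $\pi_1$ and an estimate $Z$ of $Z_\beta$ with the RWTB loss, which is the mean square under $\pi$ of a log-density residual $r$. Their main theorem [1, Theorem 3.2] states that
$$\big|\mathrm{KL}(\pi\|\pi_1)-\log(Z/Z_\beta)\big|\le\sqrt{\mathcal L_{\rm RWTB}}.\tag{2}$$

This controls only the difference of two unknown errors. To separate them, [1, Theorem A.3] assumes $\sup|r|\le\tau$ and obtains $\mathrm{KL}\le\tau^{-2}(e^\tau-1-\tau)\mathcal L_{\rm RWTB}$. That assumption fails for any two distinct Gaussians. The finite-sample bound [1, Theorem 3.3] also needs it, and holds only for a model fixed before the samples are drawn.

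The obstacle is leakage. A sampler can be nearly proportional to $\pi$ where $\pi$ has mass and still put much of its own mass elsewhere. We show that under one-sided curvature bounds the loss pays for the *boundary* of the leaked region. Isoperimetry inside each basin then bounds the mass of that region.

We make three contributions. (1) We find the optimal relation between RWTB loss and KL error, jointly in the error, the conditioning and the basin weights. One case recovers [1, Theorem A.3], up to a universal factor, from a weaker hypothesis. (2) We show that the clipped loss controls the Hellinger error, again with optimal constants up to a universal factor. (3) We derive a finite-sample guarantee for the trained model and a nearly matching lower bound for a single model.

## 2 Related Work

Trajectory balance was introduced in [3]. For discrete GFlowNets, Hu et al. [4] bound the symmetric KL divergence by the square root of the loss, with a sup-norm coverage factor. Minimizing over $Z$ gives the log-variance loss [5]. Schopmans et al. [6] and Feng et al. [7] observe that training on target samples says little about mass placed elsewhere, and their objectives combine several terms to address this. We quantify how much leakage the unmodified loss permits.

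The variance of a log-density ratio has been used to assess Gaussian approximations of log-concave densities [8]. In general it does not dominate the KL divergence [9]. The closest predecessor of our clipped inequality is the anti-concentration theorem of Eldan and Lee [10], sharpened by Lehec [11]. It concerns large values of a semi-log-convex density relative to the Gaussian measure. We need an estimate for non-Gaussian measures that stays linear as the error tends to zero.

Our proofs use displacement convexity [12, 13] and Caffarelli's contraction theorem [14, 15]. Conditioning on a Gaussian observation comes from localization schemes and the proximal sampler [16–18]. Lemma A.4 follows the conductance argument of [19, 20]. Truncation of importance weights is standard [21, 22]. The new steps are the clipped transport estimate in Lemma A.2(a) and its use to bound leakage sharply, basin by basin.

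## 3 Methodology

Section 3.1 fixes notation and Section 3.2 states the hypotheses. Section 3.3 gives the guarantees, and Section 3.4 applies them to three kinds of sampler. Throughout, $c,C>0$ denote universal constants that may change between occurrences.

### 3.1 Problem Setting

Let $\pi$ and $\pi_1$ be positive densities on $\mathbb R^d$, where $\pi_1$ is generated by a flow $G_\phi$. For $Z>0$, the residual is
$$r=r_{\phi,Z}=\log\pi_1+\beta E+\log Z=\log(\pi_1/\pi)+\log(Z/Z_\beta).$$
Training uses independent points $y_1,\dots,y_N\sim\pi_{\rm ref}$ and a fixed reference map $R_\theta$. Put
$$w(y)=\frac{\pi(R_\theta(y))\,|\det\nabla R_\theta(y)|}{\pi_{\rm ref}(y)},\qquad e^{D_2}=\mathbb E_{\pi_{\rm ref}}w^2.$$
We keep the coverage hypothesis of [1], under which $\mathbb E_{\pi_{\rm ref}}[w\,F\circ R_\theta]=\mathbb E_\pi F$ for all $F\ge0$. The population, clipped and empirical losses are
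$$\mathcal L_{\rm RWTB}=\mathbb E_\pi r^2,\qquad \mathcal L_{\rm clip}=\mathbb E_\pi\min\{r^2,1\},\qquad \mathcal L_N=\frac{\sum_i w(y_i)\,r(R_\theta(y_i))^2}{\sum_i w(y_i)}.$$
We write $H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2$, and recall that $H^2\le\min\{2,\mathrm{KL}\}$.

### 3.2 Basin-Wise Regularity

**Assumption 3.1 (Basins).** The sampler is a mixture $\pi_1=\int q_j\,\lambda(\mathrm dj)$. Each $q_j$ is the image of a standard Gaussian under a $\sigma$-Lipschitz map, and
$$n_j:=\int(\pi/\pi_1)\,\mathrm dq_j\ge 1/M.$$

If the $q_j$ are the normalized restrictions of $\pi_1$ to cells $B_j$ of a partition, the last condition reads $\pi_1(B_j)\le M\pi(B_j)$. It constrains only the total mass of each basin. With one component it holds automatically with $M=1$.

**Assumption 3.2 (One-sided curvature).** The functions $E$ and $\log\pi_1$ are smooth. For some $L>0$ and $\rho\ge0$,
$$\beta\nabla^2E\preceq LI,\qquad \nabla^2\log\pi_1\preceq\rho I.$$

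Neither distribution is assumed to be log-concave or to satisfy a global functional inequality. Define
$$\kappa=1+\sigma^2(L+\rho),\qquad \psi(t)=\sqrt t+t,\qquad \Lambda=M\left(1+\sqrt{\frac{\kappa}{\log(eM)}}\right),$$
$$\mathcal F(K)=\frac{\min\{K,1\}}{M}\,\psi\!\left(\frac{K+\log(eM)}{\kappa}\right).$$

### 3.3 Theoretical Analysis

Our main result bounds the KL divergence itself, whatever the value of $Z$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $Z>0$,*
$$\mathcal L_{\rm RWTB}(\phi,Z)\ge c\,\mathcal F(K),\qquad K=\mathrm{KL}(\pi\|\pi_1).\tag{3}$$
*In particular, $K\le CM\kappa\,\mathcal L_{\rm RWTB}$. If $\mathcal L_{\rm RWTB}<c\,\varepsilon_*$, where $\varepsilon_*=M^{-1}\psi(\log(eM)/\kappa)$, then*
$$K\le C\,\mathcal L_{\rm RWTB}/\varepsilon_*\le CM\sqrt\kappa\;\mathcal L_{\rm RWTB}.\tag{4}$$
*When $\sigma=0$, Assumption 3.2 is unnecessary, and the factor $\psi(\cdot)$ in $\mathcal F$ may be replaced by $(K+\log(eM))^2$.*

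By Eq. (2), each bound on $K$ also bounds the free-energy error, since $|\log(Z/Z_\beta)|\le K+\sqrt{\mathcal L_{\rm RWTB}}$.

The next result applies even when the RWTB loss is infinite.

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, for every $Z>0$,*
$$H^2(\pi,\pi_1)\le C\Lambda\,\mathcal L_{\rm clip}.\tag{5}$$
*If $\Lambda\mathcal L_{\rm clip}\le c$, then also $|\log(Z/Z_\beta)|\le4\sqrt{\mathcal L_{\rm clip}}+C\Lambda\mathcal L_{\rm clip}$.*

KL cannot replace $H^2$ here. Take $\pi_1=\mathcal N(0,1)$, $\pi=(1-s)\mathcal N(0,1)+s\mathcal N(1/s,1)$ and $Z=Z_\beta$, so that $M=1$ and $\kappa=2$. As $s\to0$, the clipped loss tends to zero and the KL divergence tends to infinity.

Because the clipped loss is bounded, samples control it uniformly over models. We assume the usual measurability of suprema.

**Theorem 3.5.** *Let $\mathcal M$ be a class of pairs $(\phi,Z)$ such that the sets $\{r_{\phi,Z}^2>t\}$, for $(\phi,Z)\in\mathcal M$ and $t>0$, have VC dimension at most $V$. Let $\delta\in(0,1)$ and $N\ge2e^{D_2}/\delta$, and put*
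$$u=\frac{(V+1)\log(2N+1)+\log(8/\delta)}N,\qquad \Delta_N=\min\left\{\sqrt{e^{D_2}u},\ \|w\|_\infty u\right\}.$$
*With probability at least $1-\delta$, every member of $\mathcal M$ that satisfies Assumptions 3.1 and 3.2 obeys*
$$H^2(\pi,\pi_1)\le C\Lambda\,(\mathcal L_N+\Delta_N).\tag{6}$$
*On the same event, any such member with $|r|\le\tau$ also obeys $\mathrm{KL}(\pi\|\pi_1)\le CM\kappa(\mathcal L_N+\tau^2\Delta_N)$.*

For comparison, the KL bound of [1, Theorem 3.3] has statistical error of order $N^{-1/4}$ and requires fixed parameters, $Z=Z_\beta$ and a bounded residual. Eq. (6) removes these three requirements. Up to logarithms, its rate is $N^{-1/2}$, or $N^{-1}$ for bounded weights. Appendix A contains the proofs.

### 3.4 Construction of Basin Decompositions

**A single flow.** Suppose the prior is standard Gaussian and $G_\phi$ is $\sigma$-Lipschitz. Then one component suffices and $M=1$. Below a loss of order $\kappa^{-1/2}$, Eq. (4) gives $K\le C\sqrt\kappa\,\mathcal L_{\rm RWTB}$.

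**Gaussian mixtures.** Let $\pi_1=\sum_j\lambda_j\mathcal N(m_j,\sigma^2I)$ with $|m_j|\le R$, and let $J$ be the component label. Then
$$\nabla^2\log\pi_1(x)=-\sigma^{-2}I+\sigma^{-4}\operatorname{Cov}(m_J\mid X=x)\preceq R^2\sigma^{-4}I.$$
Hence $\kappa\le1+\sigma^2L+R^2/\sigma^2$. Our bounds are polynomial in the separation of the modes, although the log-Sobolev constant of $\pi_1$ can be exponential in $R^2/\sigma^2$.

**Point masses.** Every density is a mixture of point masses, with $\sigma=0$ and any $M\ge\sup\pi_1/\pi$. Suppose only that $r\le\tau$ for some $\tau\ge0$. We claim that
$$K\le Ce^\tau(1+\tau)^{-2}\mathcal L_{\rm RWTB}.$$
This is immediate if $K\le2\mathcal L_{\rm RWTB}$. Otherwise Eq. (2) gives $\log(Z/Z_\beta)\ge K/2-1$, so we may take $M=e^{\tau+1-K/2}$. The last clause of Theorem 3.3 then gives $\mathcal L_{\rm RWTB}\ge c\min\{K,1\}e^{K/2-\tau}(1+\tau)^2$, and the claim follows. Thus [1, Theorem A.3] corresponds to the finest possible decomposition.

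## 4 Optimality

One family of examples shows that these bounds cannot be improved in order.

**Theorem 4.1.** *Fix $d\ge1$, $\kappa\ge4$ and $M\ge2$. Each of the following is achieved by some $(\pi,\pi_1,Z)$ satisfying Assumptions 3.1 and 3.2 with these parameters.*

*(a) For any given $K>0$: $\mathrm{KL}(\pi\|\pi_1)\ge K$ and $\mathcal L_{\rm RWTB}\le C\mathcal F(K)$.*

*(b) For any given $p>0$: $\mathcal L_{\rm clip}\le\pi(r\ne0)\le p$ and $H^2(\pi,\pi_1)\ge c\min\{1,\Lambda p\}$.*

*(c) For any given $N\ge1$ and $\chi\ge4$, with a suitable reference satisfying $e^{D_2}\le\chi$: $\mathcal L_N=0$ with probability at least $1/2$, and $H^2(\pi,\pi_1)\ge c\min\{1,\Lambda\sqrt{\chi/N}\}$.*

Parts (a) and (b) match Eqs. (3) and (5). Since $\mathcal F(1)\le2\varepsilon_*$, the threshold in Theorem 3.3 is also sharp. Part (c) matches the $D_2$ term of Eq. (6) for a single model and fixed confidence, up to a factor $\sqrt{\log N}$.

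Letting $\kappa\to\infty$ in (a) drives the loss to zero while the KL error stays at least $K$. Some additional hypothesis is therefore necessary when $Z$ is learned. Moreover, $\mathcal L_{\rm RWTB}(\phi,Z_\beta)=\operatorname{Var}_\pi r+\mathrm{KL}(\pi\|\pi_1)^2$. The same examples thus show that, without further hypotheses, the square root in Eq. (2) is unavoidable even at $Z=Z_\beta$.

## 5 Limitations and Future Work

The parameters $\kappa$ and $M$ are hypotheses, and the loss does not certify them. Our universal constants are large and have not been optimized. We claim optimality only for $M\ge2$ and $\kappa\ge4$, and not in the VC dimension. Assumption 3.2 excludes unsoftened Lennard-Jones singularities. Extensions to periodic coordinates and to ODE discretization error remain open.

## 6 Conclusion

For samplers with regular basins, we determined the order of the sampling error that a given RWTB loss allows. The guarantees hold with a learned partition function and an unbounded residual. In Hellinger distance, they extend to the model selected by training.

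## References

[1] X. Tian, W. Deng, H. Hui, H. Chen, and L. Wei. High-fidelity Boltzmann sampling via physical prior lifted continuous GFlowNets. *NeurIPS*, 2026.

[2] F. Noé, S. Olsson, J. Köhler, and H. Wu. Boltzmann generators: Sampling equilibrium states of many-body systems with deep learning. *Science*, 365, 2019.

[3] N. Malkin, M. Jain, E. Bengio, C. Sun, and Y. Bengio. Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*, 2022.

[4] R. Hu, Y. Chen, Z. Li, and L. Huang. Towards understanding the training of GFlowNets: A theoretical perspective. arXiv:2610.13711, 2026.

[5] L. Richter, A. Boustati, N. Nüsken, F. Ruiz, and Ö. D. Akyildiz. VarGrad: A low-variance gradient estimator for variational inference. *NeurIPS*, 2020.

[6] H. Schopmans, C. von Klitzing, and P. Friederich. Efficient training of Boltzmann generators using off-policy log-dispersion regularization. arXiv:2602.03729, 2026.

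[7] Q. Feng, R. Lai, D. Qi, and X. Ye. Mode coverage in normalizing flow Boltzmann generators via log-ratio variation. arXiv:2609.09473, 2026.

[8] G. Dehaene. A deterministic and computable Bernstein–von Mises theorem. arXiv preprint, 2019.

[9] J. A. Carrillo, Y. Chen, D. Z. Huang, J. Huang, and D. Wei. Fisher–Rao gradient flow: Geodesic convexity and functional inequalities. arXiv preprint, 2024.

[10] R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.*, 167, 2018.

[11] J. Lehec. Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup. *Ann. Fac. Sci. Toulouse Math.*, 25, 2016.

[12] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128, 1997.

[13] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 161, 2002.

[14] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

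[15] S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 361, 2023.

[16] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[17] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[18] B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.

[19] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4, 1993.

[20] C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: Isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34, 2024.

[21] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

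[22] A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.

[23] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[24] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

## A Theoretical Details and Proofs

We abbreviate
$$q=\pi_1,\quad g=\pi/q,\quad a=\log(Z/Z_\beta),\quad \varepsilon=\mathcal L_{\rm RWTB},\quad \eta=\mathcal L_{\rm clip},\quad \ell=q(r>1).$$
Thus $r=a-\log g$, and $\ell$ is the leaked mass. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. Put $\gamma_h=\mathcal N(0,hI)$ and $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

We use four known results.

**(F1) Contraction [12, 14, 15].** Let $\mu=e^{-U}$ and $\nu=e^{-W}$ be smooth probability densities with finite second moments, with $\nabla^2U\preceq2I$ and $\nabla^2W\succeq I$. The Brenier map $T$ from $\mu$ to $\nu$ is a $\sqrt2$-Lipschitz gradient of a convex function, and $\mu=(\nu\circ T)\det\nabla T$ almost everywhere.

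**(F2) Isoperimetry [23].** Let $\nu$ be a $\sigma$-Lipschitz image of a standard Gaussian. The open $t$-neighborhood of a Borel set $B$ has $\nu$-measure at least $\Phi(\Phi^{-1}(\nu(B))+t/\sigma)$.

**(F3) Entropy contraction [17, 18].** Such a $\nu$ has log-Sobolev constant at most $\sigma^2$. Consequently, for every probability measure $\mu$,
$$\mathrm{KL}(\mu*\gamma_h\|\nu*\gamma_h)\le\frac{\sigma^2}{\sigma^2+h}\,\mathrm{KL}(\mu\|\nu).$$

**(F4) Relative deviations [24, Theorem 5.1].** Consider a class of sets with growth function $\mathbb S$ and an empirical measure $P_N$ of $N$ independent samples from $P$. With probability at least $1-\delta$, every set $B$ in the class satisfies
$$P(B)-P_N(B)\le2\sqrt{P(B)\,[\log\mathbb S(2N)+\log(4/\delta)]/N}.$$

### A.1 Reduction to Leaked Mass

**Lemma A.1.** *Without any regularity assumption,*
$$H^2(\pi,q)\le2(\eta+\ell),\qquad \big|e^{a/2}\sqrt{1-\ell}-1\big|\le\sqrt\eta.$$
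*If $\mathbb E_\pi r=0$, then also $e^a(1-\ell)\le1+\varepsilon$.*

*Proof.* Let $F=e^{r/2}\sqrt\pi\,\mathbf 1_{r\le1}=e^{a/2}\sqrt q\,\mathbf 1_{r\le1}$. For $r\le1$ we have $|1-e^{r/2}|\le\min\{|r|,1\}$, so $\|\sqrt\pi-F\|_2^2\le\eta$. Since $\|F\|_2=e^{a/2}\sqrt{1-\ell}$, the second claim follows.

The unit vector $\sqrt\pi$ is within distance $\sqrt\eta$ of the line through $F$. Hence $\langle\sqrt\pi,F\rangle\ge\sqrt{1-\eta}\,\|F\|_2$, and
$$\int\sqrt{\pi q}\ge\sqrt{(1-\eta)(1-\ell)}\ge1-\eta-\ell.$$
This is the first claim. For the last, integrate $e^r\mathbf 1_{r\le1}\le1+r+r^2$ against $\pi$. ∎

### A.2 A Clipped Transport Estimate

**Lemma A.2.** *Let $\mu,\nu$ be as in (F1), and let $f=\log(\mu/\nu)$. For every $m\in\mathbb R$:*

*(a) $H^2(\mu,\nu)\le C\,\mathbb E_\mu\min\{(f-m)^2,1\}$;*

*(b) $\mathrm{KL}(\mu\|\nu)\le\mathbb E_\mu(f-m)^2$.*

*Proof.* Unmarked expectations are under $\mu$. Put $v=T-\mathrm{id}$. Almost everywhere, $\nabla v$ is symmetric with eigenvalues $e_i\in(-1,\sqrt2-1]$. Define
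$$\Gamma=2|v|^2+\sum_ie_i^2,$$
which is integrable.

For $|s|<1$, the map $T_s=\mathrm{id}+sv$ is the Lipschitz gradient of a strongly convex function. It is therefore a bi-Lipschitz bijection of $\mathbb R^d$. Let $\mu_s=(T_s)_\#\mu$, and set
$$A_s=U\circ T_s-U-\sum_i\log(1+se_i),\qquad B_s=A_s+f\circ T_s.$$
Changing variables gives
$$\mathbb Ee^{-A_s}=\mathbb Ee^{-B_s}=1,\qquad H^2(\mu,\mu_s)=2-2\,\mathbb Ee^{-A_s/2}.\tag{7}$$
The upper bound on $\nabla^2U$ gives
$$A_s+A_{-s}\le2s^2|v|^2-\sum_i\log(1-s^2e_i^2)\le\frac{s^2\Gamma}{1-s^2}.\tag{8}$$
On $[0,1]$, the function $B_s=W\circ T_s-U-\sum_i\log(1+se_i)$ satisfies
$$\partial_s^2B_s\ge|v|^2+\sum_i\frac{e_i^2}{(1+se_i)^2}\ge\frac\Gamma2.$$
Also $B_0=f$, and $B_1=0$ by (F1). Therefore
$$B_s\le(1-s)f-s(1-s)\Gamma/4,\qquad 0\le s\le1.\tag{9}$$

**Part (a).** Write $H=H(\mu,\nu)$ and assume $H>0$. Let $G=\{|f-m|\le1\}$, let $F$ be $f-m$ clipped to $[-1,1]$, and put $\zeta=\mathbb EF^2\ge\mu(G^c)$. Define
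$$\Psi=\begin{cases}2(1-e^{-f/2}),&m\le3,\\ m-1,&m>3,\end{cases}\qquad D=\mathbb E\Psi.$$
Then $\Psi\le f$ on $G$. Also $D\ge H^2$, with equality when $m\le3$.

*Step 1: the transport cost on $G$ is small.* Eqs. (7) and (9) at $s=1/2$ give $\mathbb Ee^{-f/2+\Gamma/16}\le1$. Equivalently,
$$\mathbb E\big[e^{-f/2}(e^{\Gamma/16}-1)\big]\le H^2/2.$$
Restrict the nonnegative integrand to $G$, where $f\le m+1$, and apply Jensen's inequality to $\Gamma\mathbf 1_G$. This yields
$$\mathbb E[\Gamma\mathbf 1_G]\le16\log\big(1+e^{(m+1)/2}H^2/2\big)\le60D.$$
For the last step, the middle expression is at most $8e^2H^2$ when $m\le3$, and at most $8(m+3)\le24(m-1)$ when $m>3$.

*Step 2: a short displacement changes $\mu$ little.* Fix $s=\min\{1/2640,\,1/D\}$, so that $s\Psi\le1$ everywhere. Let $\Delta=H(\mu,\mu_s)$. Add the Hellinger identities in Eq. (7) for $s$ and $-s$. The arithmetic–geometric mean inequality and Eq. (8) then give
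$$\Delta^2\le4-4\,\mathbb Ee^{-(A_s+A_{-s})/4}\le4\,\mathbb E\big[1-e^{-s^2\Gamma/2}\big]\le4\zeta+120s^2D.\tag{10}$$
Since $|F|\le1$, we have $\|F\sqrt{\mu_s}\|_2\le\sqrt\zeta+\Delta$. Consequently,
$$\mu_s(G^c)\le2\zeta+2\Delta^2,\qquad |\mathbb E_\mu F-\mathbb E_{\mu_s}F|\le\Delta(2\sqrt\zeta+\Delta)\le\zeta+2\Delta^2.\tag{11}$$

*Step 3: the displacement must lower $f$.* Eq. (9) gives $sf\le f-f\circ T_s-A_s$. Since $-A_s\le2(e^{-A_s/2}-1)$, we obtain
$$s\Psi\le F-F\circ T_s+2(e^{-A_s/2}-1)+5\,(\mathbf 1_{G^c}+\mathbf 1_{G^c}\circ T_s).$$
When $x$ and $T_s(x)$ both lie in $G$, this follows from the preceding inequalities. Otherwise the right side is at least $1$. Taking expectations and using Eqs. (7), (10) and (11),
$$sD\le16\zeta+11\Delta^2\le60\zeta+1320s^2D\le60\zeta+sD/2.$$
Thus $H^2/2640\le sD\le120\zeta$, which proves (a).

**Part (b).** We may assume $f\in L^2(\mu)$. Let $S=\partial_sA_s|_{s=0}=\nabla U\cdot v-\operatorname{div}v$. By Eqs. (7) and (8),
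$$\mathbb E\big(e^{-A_s/2}-e^{-A_{-s}/2}\big)^2=2-2\,\mathbb Ee^{-(A_s+A_{-s})/2}\le\frac{s^2\,\mathbb E\Gamma}{1-s^2}.$$
Dividing by $s^2$ and applying Fatou's lemma gives $\mathbb ES^2\le\mathbb E\Gamma$. Differentiating Eq. (9) at $s=0$, where equality holds, gives
$$f+\Gamma/4\le-S-\nabla f\cdot v.\tag{12}$$

Because $v$ is Lipschitz, $\mathbb E[\nabla F\cdot v]=\mathbb E[FS]$ for every $F\in C_c^1$. Take smooth compactly supported cutoffs $0\le\chi_R\le1$ with $\chi_R\to1$ and $|\nabla\chi_R|\le C/R$. Apply the identity to $\chi_R$ and to $\chi_R(f-m)$. Since $f,S,|v|\in L^2(\mu)$, we get
$$\mathbb E[\chi_RS]\to0,\qquad \mathbb E[\chi_R\nabla f\cdot v]\to\mathbb E[(f-m)S].$$
Multiplying Eq. (12) by $\chi_R$, integrating and letting $R\to\infty$ gives
$$\mathbb Ef+\tfrac14\mathbb E\Gamma\le-\mathbb E[(f-m)S]\le\mathbb E(f-m)^2+\tfrac14\mathbb E\Gamma.$$
This proves (b). ∎

### A.3 Localization and Leakage in One Basin

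Fix $h=1/(2(L+\rho))$. Given a random point $X$, let $Y=X+\sqrt h\,\xi$, where $\xi$ is an independent standard Gaussian vector.

**Lemma A.3.** *Under Assumption 3.2, for $X\sim q$,*
$$\mathbb E\operatorname{Var}\big(\sqrt{g(X)}\mid Y\big)\le C\eta,\qquad \mathbb E\operatorname{Ent}\big(g(X)\mid Y\big)\le\varepsilon.$$

*Proof.* Let $\pi^y$ and $q^y$ be the normalized products of $\pi$ and $q$ with $e^{-|x-y|^2/(2h)}$. Both have finite second moments. The Hessian of $-\log\pi^y$ is at most $(3L+2\rho)I$, and that of $-\log q^y$ is at least $(2L+\rho)I$. The ratio of these bounds is at most $2$, so Lemma A.2 applies after a dilation. Since $\log(\pi^y/q^y)+r$ is constant in $x$,
$$H^2(\pi^y,q^y)\le C\,\mathbb E_{\pi^y}\min\{r^2,1\},\qquad \mathrm{KL}(\pi^y\|q^y)\le\mathbb E_{\pi^y}r^2.$$
Put $\bar g(y)=\mathbb E[g(X)\mid Y=y]$. Then
$$\operatorname{Var}(\sqrt g\mid Y=y)=\bar g(y)\Big[1-\Big(\int\sqrt{\pi^yq^y}\Big)^2\Big]\le\bar g(y)H^2(\pi^y,q^y),$$
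and $\operatorname{Ent}(g\mid Y=y)=\bar g(y)\,\mathrm{KL}(\pi^y\|q^y)$. Both claims follow by averaging, because $\mathbb E[\bar g(Y)\,\mathbb E_{\pi^Y}F]=\mathbb E_\pi F$ for $F\ge0$. ∎

**Lemma A.4.** *Let $X\sim\nu$, where $\nu$ is a $\sigma$-Lipschitz image of a standard Gaussian. Let $X'$ be a conditionally independent copy of $X$ given $Y$. If $p=\min\{\nu(A),\nu(A^c)\}>0$, then*
$$Q:=\mathbb P(X\in A,\ X'\notin A)\ge c\,p\min\left\{1,\sqrt{\log(1/p)/\kappa}\right\}.$$

*Proof.* The function $F(x)=\mathbb P(X'\in A\mid X=x)$ is the convolution of a $[0,1]$-valued function with $\gamma_h$. It is therefore $1/(2\sqrt h)$-Lipschitz. Hence the sets
$$A_1=A\cap\{F>3/4\},\qquad A_2=A^c\cap\{F<1/4\}$$
are at distance at least $\sqrt h$. By Markov's inequality and exchangeability of $(X,X')$, both $\nu(A\setminus A_1)$ and $\nu(A^c\setminus A_2)$ are at most $4Q$.

If $Q\ge p/8$, we are done. Otherwise $\min_i\nu(A_i)=\Phi(z)\in[p/2,p]$ for some $z\le0$. Let $t=(2\kappa)^{-1/2}\le\min\{1,\sqrt h/\sigma\}$. The open $\sqrt h$-neighborhood of the smaller set misses the other set, so (F2) gives
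$$8Q\ge\Phi(z+t)-\Phi(z)\ge c\,\Phi(z)\,t\,(1+|z|).$$
The last step uses $(\log\Phi)'\ge c(1+|z|)$ on $[z,z+1]$. Finally, $p\ge\Phi(z)\ge\gamma(1+|z|)$ implies $\log(1/p)\le2(1+|z|)^2$. ∎

Since $\int n_j\,\mathrm d\lambda=1$, almost every $n_j$ is finite. For these $j$, define
$$g_j=g/n_j,\quad \mu_j=g_jq_j,\quad a_j=a-\log n_j,\quad b_j=1+(a_j)_+,\quad \ell_j=q_j(r>1).$$
Then $\mu_j$ is a probability measure and $r=a_j-\log g_j$. With $X\sim q_j$, put
$$\eta_j=\mathbb E_{\mu_j}\min\{r^2,1\}+\mathbb E\operatorname{Var}(\sqrt{g_j}\mid Y),\qquad \varepsilon_j=\mathbb E_{\mu_j}r^2+\mathbb E\operatorname{Ent}(g_j\mid Y).$$
Conditioning additionally on the basin label can only decrease expected conditional variance and entropy. Lemma A.3 therefore gives
$$\int n_j\eta_j\,\mathrm d\lambda\le C\eta,\qquad \int n_j\varepsilon_j\,\mathrm d\lambda\le2\varepsilon.\tag{13}$$
No smoothness of the individual components is needed here.

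**Lemma A.5.** *For almost every $j$,*
$$\eta_j\ge c\,\ell_j\min\left\{1,\sqrt{b_j/\kappa}\right\},\qquad \varepsilon_j\ge c\,\ell_j\,\psi(b_j/\kappa).$$

*Proof.* For the first bound, we may assume $\eta_j\le1/2$ and $\ell_j>0$. Let $A=\{r\le1\}$. Since $q_j=e^{r-a_j}\mu_j$ and $\mu_j(|r|\le1)\ge1/2$,
$$\tfrac12e^{-1-a_j}\le q_j(A)\le e^{1-a_j}.$$
For $\nu=q_j$, the quantity $p$ in Lemma A.4 thus satisfies
$$p\ge q_j(A)\,\ell_j\ge\tfrac12e^{-1-a_j}\ell_j,\qquad \log(1/p)\ge\max\{\log2,\ a_j-1\}\ge b_j/4.$$

To bound $Q$ from above, write
$$Q\le q_j(1<r\le2)+\mathbb P\big(r(X)\le1,\ r(X')>2\big).$$
The first term is at most $e^{2-a_j}\mathbb E_{\mu_j}\min\{r^2,1\}$. On the second event,
$$\sqrt{g_j(X)}-\sqrt{g_j(X')}\ge e^{a_j/2}(e^{-1/2}-e^{-1}).$$
The positive part of this difference has mean square $\mathbb E\operatorname{Var}(\sqrt{g_j}\mid Y)$. Markov's inequality now gives $Q\le18e^{-a_j}\eta_j$. Comparing with Lemma A.4 and cancelling $e^{-a_j}$ proves the first bound.

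The inequality $\operatorname{Var}\sqrt F\le\operatorname{Ent}F$ gives $\varepsilon_j\ge\eta_j$, which proves the second bound when $b_j\le4\kappa$. Suppose instead that $b_j>4\kappa$ and $\varepsilon_j<\infty$. Then $\mathrm{KL}(\mu_j\|q_j)=a_j-\mathbb E_{\mu_j}r$ is finite. The chain rule and (F3) give
$$\mathrm{KL}(\mu_j\|q_j)\le(1+\sigma^2/h)\,\mathbb E\operatorname{Ent}(g_j\mid Y)\le2\kappa\varepsilon_j.$$
Hence $b_j-1=a_j\le\sqrt{\varepsilon_j}+2\kappa\varepsilon_j\le1+3\kappa\varepsilon_j$. It follows that $\varepsilon_j\ge b_j/(6\kappa)\ge\psi(b_j/\kappa)/12$. ∎

### A.4 Proof of Theorems 3.3 and 3.4

Put $b=1+(a+\log M)_+$. Since $Mn_j\ge1$,
$$b\le b_j+\log(Mn_j)\le b_j\big(1+\log(Mn_j)\big)\le Mn_jb_j.\tag{14}$$
If $\vartheta$ is nondecreasing and concave with $\vartheta(0)=0$, this gives $n_j\vartheta(b_j/\kappa)\ge\vartheta(b/\kappa)/M$. Multiply the bounds of Lemma A.5 by $n_j$ and integrate. Using Eq. (13) and $\int\ell_j\,\mathrm d\lambda=\ell$, we obtain
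$$\eta\ge\frac{c\,\ell}M\min\left\{1,\sqrt{b/\kappa}\right\},\qquad \varepsilon\ge\frac{c\,\ell}M\,\psi(b/\kappa).\tag{15}$$

When $\sigma=0$, each $q_j$ is a point mass at which $r=a_j$. Then $a_j^2\ge\ell_jb_j^2/4$. The middle inequality of Eq. (14) gives $b^2\le2Mn_jb_j^2$, because $(1+\log x)^2\le2x$ for $x\ge1$. Without using Assumption 3.2, we conclude that
$$\varepsilon=\int n_ja_j^2\,\mathrm d\lambda\ge\frac{\ell\,b^2}{8M}.\tag{16}$$

*Proof of Theorem 3.3.* Assume $\varepsilon<\infty$, so that $K=a-\mathbb E_\pi r$ is finite. The hypotheses do not involve $Z$, and the loss is minimized over $Z$ at $a=K$. We may therefore take $a=K$, which gives $b=K+\log(eM)$.

If $\ell\ge1-e^{-K/2}$, then $\ell\ge\min\{K,1\}/3$. The claim follows from Eq. (15), or from Eq. (16) when $\sigma=0$. Otherwise Lemma A.1 gives
$$\varepsilon\ge e^{K/2}-1\ge c\min\{K,1\}(1+K)^2.$$
This also suffices, because $\psi(b/\kappa)\le2b^2\le4M(1+K)^2$.

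The stated consequences follow from $\mathcal F(K)\ge K/(M\kappa)$, $\mathcal F(K)\ge\varepsilon_*\min\{K,1\}$ and $\varepsilon_*\ge1/(M\sqrt\kappa)$. ∎

*Proof of Theorem 3.4.* Since $H^2\le2$ and $\Lambda\ge1$, we may assume $\eta\le1/4$. Lemma A.1 then gives $e^{a/2}\ge1/2$. Hence $a\ge-2$ and $b\ge\log(eM)/3$. Eq. (15) yields $\ell\le C\Lambda\eta$, and Lemma A.1 gives Eq. (5).

If $\Lambda\eta$ is sufficiently small, then $\ell\le1/2$. Taking logarithms in the second inequality of Lemma A.1 gives $|a|\le4\sqrt\eta+2\ell$. ∎

### A.5 Proof of Theorem 3.5

*Proof.* Consider the sets $\{y:w(y)>s,\ r_{\phi,Z}(R_\theta(y))^2>t\}$. By Sauer's lemma, their growth function satisfies $\mathbb S(n)\le(n+1)^{V+1}$. By (F4), with probability at least $1-\delta/2$, all of them satisfy $P\le2P_N+4u$, where $P=\pi_{\rm ref}$. By Chebyshev's inequality, $P_Nw\le2$ with probability at least $1-e^{D_2}/N\ge1-\delta/2$.

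Work on the intersection of these events. Integrating over $0<s<B$ and $0<t<\tau^2$ gives, for all $B,\tau>0$ and all models,
$$P\big[\min\{w,B\}\min\{(r\circ R_\theta)^2,\tau^2\}\big]\le2(P_Nw)\mathcal L_N+4B\tau^2u.$$
Therefore
$$\mathbb E_\pi\min\{r^2,\tau^2\}\le4\mathcal L_N+\tau^2\big(4Bu+P(w-B)_+\big).$$
Use $(w-B)_+\le w^2/(4B)$ with $B=\frac14\sqrt{e^{D_2}/u}$, or take $B=\|w\|_\infty$ when this is finite. Together these choices give
$$\mathbb E_\pi\min\{r^2,\tau^2\}\le4\mathcal L_N+4\tau^2\Delta_N.$$
Taking $\tau=1$ and applying Theorem 3.4 proves Eq. (6). If $|r|\le\tau$, the left side equals $\mathcal L_{\rm RWTB}$, and Theorem 3.3 gives the KL bound. ∎

### A.6 Proof of Theorem 4.1

*Proof.* It suffices to work in dimension one. Multiplying both distributions and all components by a standard Gaussian on $\mathbb R^{d-1}$ preserves every quantity below. Every smooth positive density on $\mathbb R$ is generated from the Gaussian by an increasing diffeomorphism. We use $\sigma=\rho=1$ and $L=1+k$, where $k=\kappa-3\ge\kappa/4$.

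*Step 1: a wall inside a Gaussian basin.* For $z\ge0$, write $u=x-z$ and set
$$r(x)=(ku^2/2-zu)\,\mathbf 1\{u\le2z/k\},\qquad t=\int\gamma e^{-r}.$$
The function $r$ is continuous and any kink is concave, so $r''\le k$ in the sense of distributions. Also $r\le0$ for $u\ge0$.

The function $\gamma e^{-r}$ equals the Gaussian bump $\gamma(z)e^{-(1+k)u^2/2}$ for $u\le2z/k$, and dominates it elsewhere. This bump has mass $m=e^{-z^2/2}/\sqrt{1+k}$. Hence
$$\max\{m,\Phi(-z)\}\le t\le m+\Phi(-z)\le2e^{-z^2/2}.$$
By continuity in $z$, the integral $t$ takes every value in $(0,1/2)$.

Put $b=\log(e/t)$, so that $z^2\le2b$. Since $\Phi(-z)\ge\gamma(z)/(1+z)$, we have $m\le Ct\min\{1,\sqrt{b/\kappa}\}$. The moments of the bump give $\int r^2\gamma e^{-r}\le m(3/4+z^2/k)$. Also, $\{r>0\}$ carries mass $m/2\le t/2$ under $\gamma e^{-r}$. Thus
$$\int_{r\ne0}\gamma e^{-r}\le Ct\min\left\{1,\sqrt{b/\kappa}\right\},\quad \int r^2\gamma e^{-r}\le Ct\,\psi(b/\kappa),\quad \int_{r\le1}\gamma e^{-r}\ge\frac t3.\tag{17}$$

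Given $a_0>0$, choose $z$ so that $t=e^{-a_0}/M$. Now mollify $r$ with a narrow, symmetric, compactly supported kernel. This preserves $r''\le k$. It changes $r$ uniformly, and enlarges its support, by arbitrarily small amounts. We may therefore assume that $r$ is smooth, vanishes for large $x$, and satisfies Eq. (17) with $t=e^{-a}/M$ for some $a\in[a_0/2,2a_0]$. Then $b=a+\log(eM)$.

*Step 2: the sampler and the target.* Let $\alpha=(1-e^{-a})/(1-t)\in(0,1)$. Then $1-e^{-a}\le\alpha\le2\min\{a,1\}$. Choose a large $R\ge2$ such that $r=0$ on $[R,\infty)$. There is a smooth probability density $q=\alpha\gamma(0)e^{-W}$ with
$$W(x)=x^2/2\quad(x\le R),\qquad |W''|\le1.$$
To construct it, keep $W'$ nonnegative beyond $R$ and bring it to zero by $2R+2$. Hold it at zero on an interval, and then let its slope rise to $1$ within unit distance. When that interval has length zero, the total mass is $\alpha+O(Re^{-R^2/2})<1$. Lengthening the interval increases the mass continuously and without bound, so some length gives mass one.

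Since $W\le x^2/2$, the remainder $q-\alpha\gamma$ is nonnegative and supported on $[R,\infty)$. Define $\pi=e^{a-r}q$. Its mass is $e^a(\alpha t+1-\alpha)=1$, and the residual for $Z=e^aZ_\beta$ is exactly $r$.

Assumption 3.2 holds because $-(\log\pi)''\le1+k$ and $(\log q)''\le1$. For Assumption 3.1, use the component $\gamma$, for which $n_j=e^at=1/M$. Decompose the remainder into point masses, for which $n_j=e^a\ge1$.

*Step 3: losses and errors.* Eq. (17) gives
$$\mathcal L_{\rm RWTB}\le C\mathcal F(a),\qquad \pi(r\ne0)\le\frac{C\min\{a,1\}}M\min\left\{1,\sqrt{b/\kappa}\right\}.\tag{18}$$
The set $(-\infty,R]$ has $q$-mass at least $0.9\alpha$ and $\pi$-mass at most $\alpha/M\le\alpha/2$. Hence $H^2(\pi,q)\ge c\min\{a,1\}$.

Moreover, $\pi(r\le1)\ge1/3$ and $q(r\le1)\le e^{1-a}$. For $a\ge1$, data processing gives $\mathrm{KL}(\pi\|q)\ge(a-1)/3-\log2$. Together with $\mathrm{KL}\ge H^2$, this shows that $\mathrm{KL}(\pi\|q)\ge ca$ for all $a>0$.

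For (a), take $a_0$ to be a sufficiently large universal multiple of $K$. Then use that $\mathcal F$ is increasing and $\mathcal F(sK)\le s^2\mathcal F(K)$ for $s\ge1$.

For (b), Eq. (18) gives $\pi(r\ne0)\le Ca/\Lambda$ whenever $a\le1$. Take $a_0$ to be a sufficiently small universal multiple of $\min\{1,\Lambda p\}$.

For (c), apply (b) with $p=\sqrt{\chi/(4N)}$. Let $R_\theta$ be the identity, and take
$$\pi_{\rm ref}=\Big(1-\frac1{2N}\Big)\pi(\cdot\mid r=0)+\frac1{2N}\,\pi(\cdot\mid r\ne0).$$
This reference is positive everywhere and satisfies $e^{D_2}\le2+2Np^2\le\chi$. With probability at least $1/2$, all $N$ samples lie in $\{r=0\}$, and then $\mathcal L_N=0$. ∎
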